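\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\eps{\epsilon}
\newcommand\lmin{\lambda_{\min}}
\newcommand\lmax{\lambda_{\max}}
\newcommand\poly{\operatorname{poly}}
\renewcommand{\algorithmicrequire}{\textbf{input}}

\title{Orthogonal Tensor Decompositions under Arbitrary Noise\\ beyond the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the recovery of an orthogonal decomposition $\sum_i\lambda_i v_i^{\otimes 3}$ in $\R^n$ after an arbitrary perturbation of operator norm $\rho\lmin$. The robust tensor power method is guaranteed to succeed for $\rho=O(1/n)$. Later methods reach $\rho\approx n^{-1/2}$ in polynomial time and need time exponential in $\rho^2n$ for larger $\rho$. We give an algorithm that works for every $\rho$ below a universal constant and runs in time $\exp(O(\rho^4n\log(1/\rho)+\log^2n))$. This is the tradeoff previously known for Gaussian noise above the spectral threshold $\rho=n^{-1/4}$, and it is conjectured to be optimal even for that noise. Every component is recovered with error $O(\rho\lmin/\lambda_i)$, whatever the spread of the weights. The algorithm applies a majority polynomial to a matrix-valued bilinear form and rounds the coefficients of the result. It extends to tensors of every fixed order.
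\end{abstract}

\section{Introduction}

Moment-based estimators for many latent variable models end with the same computation. One is given a symmetric tensor
\[
\hat T=\sum_{i=1}^k\lambda_i v_i^{\otimes 3}+E ,
\]
with orthonormal $v_1,\dots,v_k\in\R^n$ and positive weights $\lambda_i$, and must estimate the pairs $(v_i,\lambda_i)$. The perturbation $E$ collects sampling error, whitening error and misspecification. Its entries depend on each other and on the signal, so it is natural to assume only a bound $\|E\|\le\eps$ on its operator norm. Write $\rho:=\eps/\lmin$ for the relative noise level.

The main theorem of \citet[Theorem 5.1]{AGHKT}, stated for $k=n$, shows that power iterations with restarts and deflation succeed when $\rho=O(1/n)$. The errors are at most $8\eps/\lambda_i$ in $v_i$, $5\eps$ in $\lambda_i$, and $55\eps$ in the reconstructed tensor. The decomposition itself stays stable until $\rho$ is a constant \citep{MHG,AY}. The open issue is therefore computational: how much time does a given noise level require?

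The known answer depends on the kind of noise. For a spike in Gaussian noise, time $n^{O(\ell)}$ suffices at $\rho\approx(\ell/n)^{1/4}$. For arbitrary noise, the guarantees we know of stop at $\rho\approx(\ell/n)^{1/2}$, up to logarithmic factors. We close this gap for all $\ell\ge\ln n$.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is an algorithm with an integer parameter $3\le\ell\le n$. It runs in time $(en/\ell)^{O(\ell)}$ and recovers all components under any perturbation with
\begin{equation}\label{eq:intro}
\rho\le c\,(\ell/n)^{1/4}\,n^{-1/(4\ell)} ,
\end{equation}
where $c$ is a universal constant. The three errors are at most $3\eps/\lambda_i$, $3\eps$ and $10\eps$. No bound on $\lmax/\lmin$ and no gap between the weights is required.

The last factor in~\eqref{eq:intro} is at least $e^{-1/4}$ once $\ell\ge\ln n$. In that range the Gaussian tradeoff holds for arbitrary noise with no logarithmic loss. The table compares running times; $\tilde O$ hides logarithmic factors.
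\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{llll}
\hline
noise level $\rho$ & arbitrary noise, earlier & arbitrary noise, here & Gaussian noise\\
\hline
$n^{-1/4}$ & $\exp(\tilde O(n^{1/2}))$ & $n^{O(\log n/\log\log n)}$ & $\poly(n)$\\
$n^{-\alpha}$, $0<\alpha<1/4$ & $\exp(\tilde O(n^{1-2\alpha}))$ & $\exp(\tilde O(n^{1-4\alpha}))$ & $\exp(\tilde O(n^{1-4\alpha}))$\\
\hline
\end{tabular}
\end{center}
An exponent smaller than $1-4\alpha$, even for $k=n$ and unit weights, would beat the conjectured limit for tensor PCA (Section~\ref{sec:optimal}). For tensors of order $p$ we obtain the corresponding tolerance $(\ell/n)^{(p-2)/4}$ when $\ell\ge\ln n$ (Theorem~\ref{thm:higher}).

There are two difficulties. First, the Gaussian analyses bound the norm of a large matrix built from the noise, using independence of the entries. We prove no such bound. We control a large array only along the directions associated with one true component, where $\|E\|$ suffices, and we rescale all other directions to be harmless. Second, the deflation lemma of \citet{AGHKT} requires $\rho=O(1/\sqrt k)$, which is far below our range. We use the deflated tensor only to locate a component, and compute each estimate from the original tensor.

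\subsection{Related Work}

We review results for the two kinds of noise, and then the sources of our tools.

\subsubsection{Arbitrary Perturbations}

Initializing from random slices raises the tolerance to about $n^{-1/2}$ \citep{AGJ}. \citet{WA} reach this order with random initializations under further conditions on $E$. For unit weights, \citet{MSS} tolerate noise whose $n\times n^2$ unfolding has small constant norm, which follows from $\|E\|\le c/\sqrt n$. Their method also applies whenever a bound on $\|E\|$ has a low-degree sum-of-squares certificate. \citet{MHG} and \citet{AY} prove perturbation bounds with no dependence on the dimension, but applying them to arbitrary noise requires solving non-convex problems globally.

More time helps in a simple way: among $e^{O(\ell)}$ random unit vectors, one has correlation $\sqrt{\ell/n}$ with a component. This leads to the tolerance $\sqrt{\ell/n}$. The same rate appears in the worst-case approximation ratio $O(\sqrt{n/\ell})$ for cubic forms on the sphere \citep{BGGLT,HKPT,JWX}.

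\subsubsection{Random Perturbations}

The case of one component and Gaussian noise is tensor PCA \citep{MR}. Polynomial-time methods reach the spectral threshold $\rho\approx n^{-1/4}$ \citep{HSS}. Subexponential tradeoffs above it are due to \citet{RRS}, \citet{BGL} and \citet{WEM}; \citet{KX} remove logarithmic losses from the analysis of Kikuchi matrices. \citet{KWB} prove matching low-degree lower bounds. \citet{JMX} obtain an analogous tradeoff between time and rank for random overcomplete tensors. All of these results use randomness of the input.

\subsubsection{Techniques}

Our bilinear form~\eqref{eq:M} contracts two copies of the tensor along one mode, as in \citet{HSS}. Rounding by a Gaussian contraction, analyzed through matrix concentration, is due to \citet{MSS}. Limiting the norms of two unfoldings before such a contraction is due to \citet{SS}, and Lemma~\ref{lem:round} is a variant of these two ideas. The majority polynomial is a standard amplifier \citep[see, e.g.,][]{DGJSV}, and the Gaussian formula for the norm of a polynomial goes back to \citet{Bargmann}. Reading components from the eigenvectors of a slice is Jennrich's idea \citep{Harshman}. \citet{AGJ} also keep the matrix of estimates bounded in spectral norm during refinement. The main new ingredient here is the kernel~\eqref{eq:K} and its analysis from the operator norm alone.

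\subsection{Organization}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:kernels} constructs a polynomial kernel that isolates a component, and shows how to round it. Section~\ref{sec:method} gives the full algorithm and its perturbation theorem. Section~\ref{sec:discussion} discusses running time and optimality. The longer proofs and the extension to higher orders are in the appendices.

\section{Preliminaries}\label{sec:prelims}

We view a symmetric tensor $A\in\bigotimes^3\R^n$ as a trilinear form. Thus $A(x,y,I)$ is a vector, and the \emph{slice} $A_x:=A(x,I,I)$ is a symmetric matrix. The operator norm is $\|A\|:=\sup_{\|x\|=1}|A(x,x,x)|$. It equals the supremum of $|A(x,y,z)|$ over real unit vectors, and the same is true in every order \citep{Banach}. Hence $\|A_x\|\le\|A\|\|x\|$ and $\|A\|\le\|A\|_F\le n\|A\|$.

Forms are extended to complex arguments multilinearly, and $w^\t z$ involves no conjugation. Splitting into real and imaginary parts shows that each complex argument costs at most a factor $\sqrt2$. In particular, $\|A_y\|\le\sqrt2\|A\|\|y\|$ for $y\in\CC^n$.

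If $T=\sum_i\lambda_iv_i^{\otimes3}$ with orthonormal $v_i$ and positive $\lambda_i$, then
\begin{equation}\label{eq:slices}
T_x=\sum_i\lambda_i(v_i^\t x)\,v_iv_i^\t,\qquad \|T_x\|_F\le\lmax\|x\|,\qquad \|T\|=\lmax .
\end{equation}
For real vectors $a_j$, and real matrices $B,C$ with columns $b_j,c_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Bigl|\sum_j(a_j^\t x)(b_j^\t x)(c_j^\t x)\Bigr|\le\max_j\|a_j\|\cdot\|B\|\,\|C\|\qquad\text{whenever }\|x\|=1 .
\end{equation}

For a random scalar, vector or matrix $X$, let $\|X\|_{L^q}:=(\E\|X\|^q)^{1/q}$, with the spectral norm for matrices. We use the following bound \citep[Theorem 4.1.1]{Tropp}. If $X_1,\dots,X_n\in\R^{d_1\times d_2}$ satisfy $\sum_aX_aX_a^\t\preceq I$ and $\sum_aX_a^\t X_a\preceq I$, and $g\sim\mathcal N(0,I_n)$, then
\begin{equation}\label{eq:nck}
\E\Bigl\|\sum_ag_aX_a\Bigr\|\le\sqrt{2\ln(d_1+d_2)} .
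\end{equation}

Running times count real arithmetic operations. Eigendecompositions and draws from Gaussian or uniform distributions are treated as primitives of polynomial cost.

\section{Isolating Kernels}\label{sec:kernels}

A \emph{kernel of degree $\tau$} is an $n\times n$ matrix $K(w,z)$ of real polynomials in $w,z\in\CC^n$, homogeneous of degree $\tau$ in each argument, with $K(w,z)=K(z,w)$. In this section we define what it means for a kernel to isolate a vector. We then build such a kernel from a perturbed tensor, and show how to find a vector correlated with the isolated one.

\subsection{Noisy Copies}

Let $D:=\binom{n+\tau-1}{\tau}$. Let $\psi(z)\in\CC^D$ list the monomials $\sqrt{\tau!/\alpha!}\,z^\alpha$ over multi-indices with $|\alpha|=\tau$, so that $\psi(w)^\t\psi(z)=(w^\t z)^\tau$.

A \emph{noisy copy} of a unit vector $v\in\R^n$, of degree $\tau$, is the random vector
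\[
z:=v+h/\sqrt\Gamma .
\]
Here $h$ is a standard complex Gaussian vector in $\{x\in\CC^n:v^\t x=0\}$, and $\Gamma$ is independent of $h$ with density $s^\tau e^{-s}/\tau!$ on $s>0$. Note that $v^\t z=1$. Noisy copies appear only in the analysis, where they turn sums of squared coefficients into expectations.

\begin{lem}\label{lem:copy}
A noisy copy $z$ of $v$ satisfies $\E[\psi(z)\psi(z)^*]=I$. Consequently,
\begin{enumerate}
\item $\E\,\psi(z)=\psi(v)$;
\item $\|b^\t z\|_{L^{2\tau}}=\|b\|$ for all $b\in\R^n$;
\item $\|z\|_{L^{2\tau}}\le3\sqrt{n/\ell}$ whenever $1\le\ell\le\min\{\tau,n\}$.
\end{enumerate}
\end{lem}
\begin{proof}
For a standard complex Gaussian $g\in\CC^n$, the monomials $g^\alpha$ are orthogonal and $\E|g^\alpha|^2=\alpha!$. So $\E[\psi(g)\psi(g)^*]=\tau!\,I$. Write $g=\gamma v+h$, so that $\psi(g)=\gamma^\tau\psi(v+h/\gamma)$. The phase of $\gamma$ can be absorbed into $h$, and the weight $|\gamma|^{2\tau}/\tau!$ turns the exponential law of $|\gamma|^2$ into the law of $\Gamma$. This proves the identity.

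Multiplying it by $\psi(v)$ gives the first claim, since $\psi(z)^*\psi(v)=1$. Its quadratic form at $\psi(b)$ gives the second. Its trace gives $\E\|z\|^{2\tau}=D\le(e(n+\tau)/\tau)^\tau\le(2en/\ell)^\tau$, which implies the third.
\end{proof}

We say that a kernel $K$ \emph{isolates} $v$ if, for a noisy copy $z$ of the same degree,
\begin{equation}\label{eq:isolate}
\E\,\|K(v,z)-vv^\t\|_F^2\le1/16 .
\end{equation}

\subsection{The Majority Kernel}

We work under the following condition, which will hold for each deflated tensor.

\begin{condition}\label{cond}
The integer $\ell$ satisfies $3\le\ell\le n$, and $R=S+F$. Here $S=\sum_{i=1}^m\lambda_iv_i^{\otimes3}$, with $m\ge1$, orthonormal $v_i\in\R^n$ and $\lambda_1\ge\dots\ge\lambda_m>0$. The tensor $F$ is symmetric and
\[
\|F\|\le\delta\lambda_1,\qquad\delta:=10^{-8}\,(\ell/n)^{1/4}\,n^{-1/(4\ell)} .
\]
\end{condition}

Given a guess $\Lambda>0$ for $\lambda_1$, define the matrix-valued bilinear form
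\begin{equation}\label{eq:M}
M(w,z):=\Lambda^{-2}\,R\bigl(R(w,z,I),I,I\bigr).
\end{equation}
The exponent $1/4$ comes from this form. A noisy copy $z$ of $v_1$, of degree about $\ell$, has length about $\sqrt{n/\ell}$. In the slice $R_z$ this long vector meets $F$ once, for a relative error of $\delta\sqrt{n/\ell}$. In $M(v_1,z)$ its length matters only in the term where it meets $F$ twice, for an error of $\delta^2\sqrt{n/\ell}$.

This error is small in spectral norm, whereas~\eqref{eq:isolate} involves the Frobenius norm. To pass from one to the other, set $t:=2\ell-1$ and apply the majority polynomial
\[
\phi(x):=\sum_{j=\ell}^t\binom tjx^j(1-x)^{t-j}.
\]

\begin{lem}\label{lem:filter}
For every unit vector $v\in\R^n$ and every $\Delta\in\CC^{n\times n}$,
\[
\|\phi(vv^\t+\Delta)-vv^\t\|_F\le\sum_{j=1}^t\bigl(16\,n^{1/(2\ell)}\|\Delta\|\bigr)^j .
\]
\end{lem}
The proof is in Appendix~\ref{app:filter}. Homogenizing $\phi(M)$ gives a kernel of degree $t$:
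\begin{equation}\label{eq:K}
K(w,z):=\sum_{j=\ell}^t\binom tj\,M(w,z)^j\,\bigl((w^\t z)I-M(w,z)\bigr)^{t-j}.
\end{equation}

\begin{thm}\label{thm:isolate}
Assume Condition~\ref{cond} and let $\theta:=n^{-1/(2\ell)}/80$. If $\lambda_1\le\Lambda\le(1+\theta/4)\lambda_1$, then the kernel~\eqref{eq:K} isolates $v_1$.
\end{thm}
\begin{proof}
Rescale so that $\lambda_1=1$, and write $v:=v_1$. Let $z$ be a noisy copy of $v$ of degree $t$, and put $y:=F_vz$. Since $v^\t z=1$, we have $R(v,z,I)=v+y$ and $K(v,z)=\phi(vv^\t+\Delta)$, where
\[
\Delta:=M(v,z)-vv^\t=(\Lambda^{-2}-1)\,vv^\t+\Lambda^{-2}\,(F_v+S_y+F_y).
\]
The first term has norm at most $\theta/2$, and $\|F_v\|\le\delta$. By~\eqref{eq:slices}, $\|S_y\|\le\max_i|(F_vv_i)^\t z|$. The second claim of Lemma~\ref{lem:copy} then gives $\E\|S_y\|^{2t}\le n\delta^{2t}$. Also $\|F_y\|\le\sqrt2\,\delta^2\|z\|$, which the third claim controls. Altogether,
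\[
\|\Delta\|_{L^{2t}}\le\theta/2+2n^{1/(2\ell)}\delta+5\delta^2\sqrt{n/\ell}.
\]
Because $3\le\ell\le n$, we have $\ell\,n^{3/\ell-1}\le\ell^{3/\ell}\le3$. Hence
\[
n^{1/(2\ell)}\delta=10^{-8}\,(\ell\,n^{3/\ell-1})^{1/4}\,n^{-1/(2\ell)}\le2\cdot10^{-8}\,n^{-1/(2\ell)},
\qquad
\delta^2\sqrt{n/\ell}=10^{-16}\,n^{-1/(2\ell)} .
\]
So $\|\Delta\|_{L^{2t}}\le\theta$. By Lemma~\ref{lem:filter} and Minkowski's inequality,
\[
\bigl(\E\|K(v,z)-vv^\t\|_F^2\bigr)^{1/2}\le\sum_{j=1}^t\bigl(16\,n^{1/(2\ell)}\|\Delta\|_{L^{2j}}\bigr)^j\le\sum_{j\ge1}5^{-j}=\frac14 .\qedhere
\]
\end{proof}

\subsection{Rounding a Kernel}

Isolation constrains $K(w,z)$ only when one argument equals $v$, so the coefficients of $K$ may be very large in other directions. Algorithm~\ref{alg:round} shrinks those directions without knowing $v$, and then takes a random contraction.

\begin{algorithm}
\caption{Kernel rounding}\label{alg:round}
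\begin{algorithmic}[1]
\REQUIRE kernel $K$ of degree $\tau$.
\STATE Write $K(w,z)_{ab}=\psi(w)^\t G_{ab}\,\psi(z)$, and set $Y_a:=[G_{a1}|\cdots|G_{an}]\in\R^{D\times nD}$.
\STATE Set $B:=\sum_aY_aY_a^\t$, \ $B':=\sum_aY_a^\t Y_a$, \ and $X_a:=(I+B)^{-1/2}\,Y_a\,(I+B')^{-1/2}$.
\STATE Draw $g\sim\mathcal N(0,I_n)$. Find unit vectors $q,q'$ with $q^\t(\sum_ag_aX_a)q'=\|\sum_ag_aX_a\|$.
\RETURN the vector $x\in\R^n$ with entries $x_a:=q^\t X_aq'$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:round}
The output of Algorithm~\ref{alg:round} satisfies $\|x\|\le1$. If $n\ge2$ and $K$ isolates $v$, then $v^\t x\ge1/5$ with probability at least $(nD)^{-C_0}$, where $C_0$ is a universal constant.
\end{lem}
The proof is in Appendix~\ref{app:round}.

\section{Kernel Decomposition Method}\label{sec:method}

We now turn a correlation of $1/5$ with one component into accurate estimates of all components.

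\subsection{The Algorithm}

Each round of Algorithm~\ref{alg:main} has three stages. \emph{Initialization} (lines 3--8) finds a rough estimate of a component of the deflated tensor $R$. \emph{Refinement} (lines 9--10) finds a slice of the original tensor $\hat T$ that is dominated by this component, and takes its top eigenvector. \emph{Deflation} (lines 11--12) adjusts all the estimates so that they form a matrix of bounded norm, and subtracts them from $\hat T$.

\begin{algorithm}
\caption{Robust kernel decomposition}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE symmetric $\hat T\in\R^{n\times n\times n}$, rank $k$, noise bound $\eps$, level $\ell$, number of trials $L$.
\STATE $R:=\hat T$.
\FOR{$s=1$ to $k$}
\FOR{each of $L$ independent trials}
\STATE Draw $\Lambda$ uniformly from $(0,2\|R\|_F]$ and form the kernel~\eqref{eq:K}.
\STATE Apply Algorithm~\ref{alg:round} to it, obtaining $x$.
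\STATE Draw a candidate uniformly from the unit sphere of the span of orthonormal eigenvectors for the $\min\{n,100\}$ largest eigenvalues of $R_x$.
\ENDFOR
\STATE Let $u$ be a candidate maximizing $R(u,u,u)$, and let $\mu:=R(u,u,u)$.
\STATE Find $y$ minimizing $\|\hat T_y-\mu uu^\t\|$ subject to $\|y\|\le1$.
\STATE Let $\alpha$ be the largest eigenvalue of $\hat T_y$, with unit eigenvector $\tilde v_s$ signed so that $\tilde v_s^\t y\ge0$. Set $\hat\lambda_s:=\alpha/(\tilde v_s^\t y)$.
\STATE Find $U=[u_1|\cdots|u_s]$ minimizing $\max_{j\le s}\hat\lambda_j\|u_j-\tilde v_j\|$ subject to $\|U\|\le1$.
\STATE Set $\hat v_j:=u_j/\|u_j\|$ for all $j\le s$, and $R:=\hat T-\sum_{j\le s}\hat\lambda_j\hat v_j^{\otimes3}$.
\ENDFOR
\RETURN $(\hat v_1,\hat\lambda_1),\dots,(\hat v_k,\hat\lambda_k)$.
\end{algorithmic}
\end{algorithm}

The problems in lines 9 and 11 are convex. Any feasible point whose value is within $\eps/10$ of the optimum may be used. The algorithm reports failure if a step is undefined, or if $\alpha\le0$ or $\tilde v_s^\t y<1/2$ in line 10.

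\subsection{Perturbation Analysis}

The following is our main theorem. The setting of \citet[Theorem 5.1]{AGHKT} is the case $k=n$.

\begin{thm}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\hat T=T+E$, where $T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$ has orthonormal $v_i\in\R^n$ and positive $\lambda_i$, and $E$ is any symmetric tensor with $\|E\|\le\eps$. Let $3\le\ell\le n$ be an integer, let $\eta\in(0,1)$, and suppose
\[
0<\eps\le c\,\lmin\Bigl(\frac\ell n\Bigr)^{1/4}n^{-1/(4\ell)},
\qquad
L=\bigl\lceil(en/\ell)^{C\ell}\ln(k/\eta)\bigr\rceil .
\]
Then, with probability at least $1-\eta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\|v_{\pi(j)}-\hat v_j\|\le3\eps/\lambda_{\pi(j)},\qquad|\lambda_{\pi(j)}-\hat\lambda_j|\le3\eps\qquad\text{for all }j\in[k]
\]
for some permutation $\pi$ of $[k]$, and
\[
\Bigl\|T-\sum_{j=1}^k\hat\lambda_j\hat v_j^{\otimes3}\Bigr\|\le10\eps .
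\]
The running time is $(en/\ell)^{O(\ell)}\log(2/\eta)+\poly(n,\log(\lmax/\eps))$.
\end{thm}
The proof is in Appendix~\ref{app:analysis}. The probability is over the algorithm's own random choices, and $E$ may depend on $T$ in any way. Choosing the level to suit the noise gives the tradeoff stated in the introduction.

\begin{cor}\label{cor:tradeoff}
Let $n\ge3$ and $\rho:=\eps/\lmin\le c/2$. The guarantees of Theorem~\ref{thm:main} can be achieved in time
\[
\exp\bigl(O(\rho^4n\log(1/\rho)+\log^2n)\bigr)\log(2/\eta)+\poly(n,\log(\lmax/\eps)).
\]
If $\rho=O(n^{-1/4})$, the exponential factor can be replaced by $n^{O(\log n/\log\log n)}$.
\end{cor}
\begin{proof}
Take $\ell:=\max\{3,\lceil\ln n\rceil,\lceil e(\rho/c)^4n\rceil\}$. Then $\ell\le n$ and $n^{-1/(4\ell)}\ge e^{-1/4}$, so the theorem applies. For the second claim take $\ell:=\lceil2\ln n/\ln\ln n\rceil$, for which $\ell\,n^{-1/\ell}\to\infty$.
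\end{proof}

\section{Discussion}\label{sec:discussion}

We account for the running time, and then consider how far it could be reduced.

\subsection{Computational Complexity}\label{sec:complexity}

With $\tau=t$ we have $D\le(2en/\ell)^{2\ell}$. Also $n\le(en/\ell)^\ell$, so
\begin{equation}\label{eq:size}
nD\le(en/\ell)^{5\ell}.
\end{equation}
Every polynomial that arises in expanding~\eqref{eq:K} has at most $D^2$ coefficients. A trial therefore costs $\poly(nD)$ operations, and there are $kL$ trials. Lines 9 and 11 minimize an $O(\lmax)$-Lipschitz convex function over a Euclidean or spectral unit ball. The ellipsoid method does this to accuracy $\eps/10$ in time $\poly(n,\log(\lmax/\eps))$. This proves the running time in Theorem~\ref{thm:main}.

The constants $1/c$ and $C$ given by our proofs are very large. The theorem concerns the growth of the running time with the noise, and the power method is much faster in the range where its guarantee applies.

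\subsection{Optimality of the Tradeoff}\label{sec:optimal}

One might hope that a complete orthonormal basis is easier to find than a single spike. The following observation shows that it is not.

\begin{prop}\label{prop:lower}
Let $v\in\{\pm n^{-1/2}\}^n\subset\R^{n+1}$, and let $W$ be a symmetric tensor on $\R^n$. Then $v^{\otimes3}+W+\sum_{i=1}^ne_i^{\otimes3}$ is within operator norm $\|W\|+5/\sqrt n$ of $\sum_{i=1}^{n+1}v_i^{\otimes3}$, for an orthonormal basis of $\R^{n+1}$ with $v_{n+1}=v$.
\end{prop}
\begin{proof}
Let $r:=e_{n+1}-v$. Since $\|r\|^2=2$, the matrix $I-rr^\t$ is orthogonal. Its columns $v_i$ satisfy $v_{n+1}=v$ and $\|v_i-e_i\|=\sqrt{2/n}$ for $i\le n$. Replacing $e_i$ by $v_i$ one mode at a time and using~\eqref{eq:cs} gives $\|\sum_{i\le n}(e_i^{\otimes3}-v_i^{\otimes3})\|\le3\sqrt{2/n}$.
\end{proof}

The added tensor does not depend on $v$. So an algorithm for full rank, unit weights and noise level $\rho\gg n^{-1/2}$ solves tensor PCA with $\|W\|\le\rho/2$: it suffices to return the estimate on which $v^{\otimes3}+W$ is largest.

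\citet[Theorem 3.3]{KWB} consider the model $\sigma x^{\otimes3}+Z$, with $x$ uniform in $\{\pm1\}^n$ and $Z$ standard Gaussian. They show that the degree-$d$ likelihood ratio has bounded norm when $\sigma$ is a small constant times $n^{-3/4}d^{-1/4}$. After symmetrizing and rescaling, this is noise with $\|W\|=O((d/n)^{1/4})$. It supports the conjecture that level $\rho=n^{-\alpha}$, for $0<\alpha<1/4$, requires time $\exp(n^{1-4\alpha-o(1)})$. Under that conjecture the exponent in Corollary~\ref{cor:tradeoff} is optimal. We do not prove an unconditional lower bound.

\subsection{Other Perspectives}

The factor $n^{-1/(4\ell)}$ is the cost of converting spectral norm into Frobenius norm in Lemma~\ref{lem:filter}, and it matters only for $\ell=o(\log n)$. For fixed $\ell$ the algorithm runs in polynomial time but stays below the spectral threshold. At the threshold it takes quasi-polynomial time, whereas polynomial time suffices for Gaussian noise. We do not know whether this last difference is real.

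\appendix

\section{Filtering and Rounding}

This appendix proves the two lemmas used without proof in Section~\ref{sec:kernels}.

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Assume $\Delta\ne0$. Let $P:=vv^\t$ and $A(s):=P+s\Delta/\|\Delta\|$ for $s\in\CC$. Expand $\phi(A(s))=\sum_{j=0}^ts^j\Phi_j$, where $\Phi_0=\phi(P)=P$. It suffices to show that $\|\Phi_j\|_F\le(16\,n^{1/(2\ell)})^j$ for $j\ge1$, and then take $s=\|\Delta\|$.

\emph{Case 1: $j\ge\ell$.} The matrices $P$, $I-P$ and $\Delta/\|\Delta\|$ have norm at most one. So the coefficient of $s^j$ in each product $A(s)^i(I-A(s))^{t-i}$ has norm at most $\binom tj\le2^t$. The weights $\binom ti$ sum to at most $2^t$. Hence $\|\Phi_j\|_F\le\sqrt n\,4^t\le\sqrt n\,16^\ell\le(16\,n^{1/(2\ell)})^j$.

\emph{Case 2: $1\le j<\ell$.} On the circle $|\omega-1|=1/2$ we have $\|(\omega I-P)^{-1}\|\le2$. So the spectral projection
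\[
\Pi(s):=\frac1{2\pi\mathrm i}\oint_{|\omega-1|=1/2}(\omega I-A(s))^{-1}\,d\omega
\]
is holomorphic for $|s|<1/2$. It is idempotent and commutes with $A(s)$. Since $\Pi(0)=P$, it has rank one by continuity. For $|s|\le1/4$ the integrand has norm at most $4$, so $\|\Pi(s)\|_F=\|\Pi(s)\|\le2$. By Cauchy's estimate, its $j$-th Taylor coefficient has Frobenius norm at most $2\cdot4^j\le16^j$.

It remains to show that this coefficient is $\Phi_j$. By the binomial theorem, $\phi(x)=x^\ell\phi_0(x)$ and $1-\phi(x)=(1-x)^\ell\phi_1(x)$ for some polynomials $\phi_0,\phi_1$. Omitting the argument $s$,
\[
\phi(A)-\Pi=\phi(A)(I-\Pi)-(I-\phi(A))\Pi=\phi_0(A)\,[A(I-\Pi)]^\ell-\phi_1(A)\,[(I-A)\Pi]^\ell .
\]
Both brackets vanish at $s=0$. Thus $\phi(A(s))-\Pi(s)=O(s^\ell)$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

For $u\in\R^n$ write $Y(u):=\sum_au_aY_a$ and $X(u):=\sum_au_aX_a$. We have
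\[
\sum_aX_aX_a^\t\preceq(I+B)^{-1/2}B(I+B)^{-1/2}\preceq I ,
\]
and likewise $\sum_aX_a^\t X_a\preceq I$. In particular $\|x\|^2\le\sum_a\|X_aq'\|^2\le1$.

Now suppose that $K$ isolates $v$. We first show that the rescaling preserves the signal. Consider the unit vectors $\xi:=\psi(v)$ and $\zeta:=v\otimes\psi(v)$, and note that $\psi(w)^\t Y_a\zeta=[K(w,v)v]_a$. Lemma~\ref{lem:copy}, the symmetry $K(z,v)=K(v,z)$ and~\eqref{eq:isolate} give
\begin{align*}
\xi^\t Y(v)\zeta&=v^\t K(v,v)v=\E[v^\t K(v,z)v]\ge3/4,\\
\xi^\t B\xi&=\sum_{a,b}\|G_{ab}^\t\xi\|^2=\E\|K(v,z)\|_F^2\le(5/4)^2<2,\\
\zeta^\t B'\zeta&=\sum_a\|Y_a\zeta\|^2=\E\|K(z,v)v\|^2<2 .
\end{align*}
So the vectors $(I+B)^{1/2}\xi$ and $(I+B')^{1/2}\zeta$ have length at most $\sqrt3$, and the bilinear form $X(v)$ takes a value of at least $3/4$ on them. Therefore $\|X(v)\|\ge1/4$.

Write $g=\gamma v+g'$, where $\gamma:=v^\t g$ is independent of $g'$. Let $\sigma:=\sqrt{2\ln(D+nD)}$. By Jensen's inequality and~\eqref{eq:nck}, $\E\|X(g')\|\le\E\|X(g)\|\le\sigma$. The event
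\[
\gamma\ge80\sigma\quad\text{and}\quad\|X(g')\|\le2\sigma
\]
therefore has probability at least $\frac12\Pr[\gamma\ge80\sigma]\ge(nD)^{-C_0}$. On this event,
\[
\gamma\,v^\t x=q^\t X(g)q'-q^\t X(g')q'\ge\|X(g)\|-2\sigma\ge\gamma/4-4\sigma\ge\gamma/5 .
\]
This proves the lemma. \qed

\section{Analysis of the Kernel Decomposition Method}\label{app:analysis}

We prove one lemma for each stage of a round, and combine them in Appendix~\ref{app:main}. Initialization needs only a bound of order $\eps$ on the error of the deflated tensor. The accuracy of refinement does not depend on that error, so errors do not accumulate from round to round.

\subsection{Initialization}

\begin{lem}\label{lem:init}
Suppose $R$ satisfies Condition~\ref{cond}, and $L$ is as in Theorem~\ref{thm:main} with $C$ large enough. With probability at least $1-\eta/k$, lines 3--8 produce $(u,\mu)$ such that $\|\mu uu^\t-\lambda_iv_iv_i^\t\|\le\lambda_i/100$ for some $i\in[m]$.
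\end{lem}
\begin{proof}
Rescale so that $\lambda_1=1$, and let $\beta:=10^{-6}$. Note that $\delta\le\beta/100$.

Consider one trial. Since $1-\delta\le\|R\|_F\le2n$, the guess $\Lambda$ falls in $[1,1+\theta/4]$ with probability at least $\theta/(16n)$. Given such a $\Lambda$, Theorem~\ref{thm:isolate} and Lemma~\ref{lem:round} show that $\nu:=v_1^\t x\ge1/5$ with probability at least $(nD)^{-C_0}$. Suppose this happens, and let $\mathcal U$ be the subspace in line 6.

By~\eqref{eq:slices} we have $\|S_x\|_F\le1$, so at most $100$ eigenvalues of $S_x$ exceed $1/10$. By Weyl's inequality, the eigenvalues of $R_x$ on $\mathcal U^\perp$ are at most $1/10+\delta$. On the other hand, $\|(R_x-\nu I)v_1\|=\|F_xv_1\|\le\delta$. So the projection of $v_1$ on $\mathcal U^\perp$ has length at most $\delta/(1/10-\delta)\le11\delta$, and $\mathcal U$ contains a unit vector within $22\delta\le\beta/2$ of $v_1$. As $\dim\mathcal U\le100$, the candidate is within $\beta$ of $v_1$ with probability at least a positive universal constant.

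By~\eqref{eq:size}, each trial thus gives a candidate within $\beta$ of $v_1$ with probability at least $(en/\ell)^{-C\ell}$. With probability at least $1-\eta/k$, some trial does so. Assume this from now on.

Since $\|S\|=1$, the selected candidate satisfies $1-4\beta\le\mu\le1+\beta$. With $c_j:=v_j^\t u$ we have $\sum_jc_j^2\le1$ and
\[
1-5\beta\le S(u,u,u)=\sum_j(\lambda_jc_j)\,c_j^2 .
\]
Hence $\lambda_ic_i\ge1-5\beta$ for some $i$, and both $\lambda_i$ and $c_i$ lie in $[1-5\beta,1]$. Finally,
\[
\|\mu uu^\t-\lambda_iv_iv_i^\t\|\le|\mu-\lambda_i|+\lambda_i\sqrt{1-c_i^2}\le6\beta+\lambda_i\sqrt{10\beta}\le\lambda_i/100 .\qedhere
\]
\end{proof}

\subsection{Refinement}

In the next lemma the other weights are unrestricted. In particular, they may be much larger than the weight being estimated.

\begin{lem}\label{lem:refine}
Let $\hat T=\sum_i\lambda_iv_i^{\otimes3}+E$, with orthonormal $v_i$, real $\lambda_i$ and symmetric $E$ satisfying $\|E\|\le\eps$. Let $(v,\lambda)$ be one of the pairs $(v_i,\lambda_i)$. Suppose $\lambda\ge1000\eps>0$ and $\|\mu uu^\t-\lambda vv^\t\|\le\lambda/100$. Then lines 9--10 do not fail, and they produce $(\tilde v,\hat\lambda)$ with
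\begin{equation}\label{eq:refined}
\|\tilde v-v\|\le1.05\,\eps/\lambda,\qquad|\hat\lambda-\lambda|\le2.2\,\eps .
\end{equation}
\end{lem}
\begin{proof}
The vector $v$ is feasible in line 9, with value at most $\eps+\lambda/100$. So $A:=\hat T_y$ satisfies
\[
\|A-\lambda vv^\t\|\le1.1\eps+\lambda/50\le0.022\lambda ,
\]
and $\alpha\ge v^\t Av\ge0.978\lambda$. Because $v$ is an eigenvector of every slice of the unperturbed tensor,
\begin{equation}\label{eq:Av}
Av=\lambda(v^\t y)\,v+E_yv,\qquad\|E_yv\|\le\eps .
\end{equation}
In particular $v^\t y\ge0.977$.

Let $Q:=I-vv^\t$, so $\|QAQ\|\le0.022\lambda$. Applying $Q$ to $A\tilde v=\alpha\tilde v$ and using~\eqref{eq:Av} gives
\[
(\alpha I-QAQ)\,Q\tilde v=(v^\t\tilde v)\,QE_yv .
\]
Thus $\|Q\tilde v\|\le|v^\t\tilde v|\,\eps/(0.956\lambda)$. The angle between the lines through $\tilde v$ and $v$ therefore has tangent at most $1.05\eps/\lambda$. So $\tilde v$ is within this distance of $v$ or of $-v$. Since $v^\t y\ge0.977$, the sign rule selects $v$, and $\tilde v^\t y\ge0.975$.

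Taking the inner product of~\eqref{eq:Av} with $\tilde v$ gives $|\alpha-\lambda v^\t y|\le\eps/(v^\t\tilde v)\le1.01\eps$. Hence $|\alpha-\lambda\tilde v^\t y|\le2.06\eps$. Dividing by $\tilde v^\t y$ completes the proof.
\end{proof}

\subsection{Deflation}

The errors $\tilde v_j-v_j$ may all point in the same direction, in which case subtracting the terms $\hat\lambda_j\tilde v_j^{\otimes3}$ leaves an error that grows with their number. The constraint in line 11 prevents this.

\begin{lem}\label{lem:deflate}
Let $v_1,\dots,v_s$ be orthonormal and let $\lambda_j\ge1000\eps>0$. Suppose each $(\tilde v_j,\hat\lambda_j)$ satisfies~\eqref{eq:refined} with respect to $(v_j,\lambda_j)$. Then lines 11--12 produce unit vectors with
\[
\|\hat v_j-v_j\|\le2.3\,\eps/\lambda_j\quad\text{for all }j\le s,\qquad
\Bigl\|\sum_{j\le s}\bigl(\lambda_jv_j^{\otimes3}-\hat\lambda_j\hat v_j^{\otimes3}\bigr)\Bigr\|\le10\eps .
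\]
\end{lem}
\begin{proof}
We have $|\hat\lambda_j/\lambda_j-1|\le0.0022$. The matrix $[v_1|\cdots|v_s]$ is feasible in line 11, with value at most $1.053\eps$. Hence $\|u_j-\tilde v_j\|\le1.153\eps/\hat\lambda_j\le1.16\eps/\lambda_j$, and
\[
\|u_j-v_j\|\le2.21\eps/\lambda_j\le0.003 .
\]
So the angle between $u_j$ and $v_j$ is acute, with sine at most $2.21\eps/\lambda_j$. This gives the first claim. Also $\|u_j\|\ge0.997$, so $\hat V:=[\hat v_1|\cdots|\hat v_s]$ satisfies $\|\hat V\|^2\le1.01$.

Let $a_j:=\lambda_j(v_j-\hat v_j)$, so $\|a_j\|\le2.3\eps$. Then
\[
\lambda_jv_j^{\otimes3}-\hat\lambda_j\hat v_j^{\otimes3}
=(\lambda_j-\hat\lambda_j)\hat v_j^{\otimes3}+a_j\otimes v_j\otimes v_j+\hat v_j\otimes a_j\otimes v_j+\hat v_j\otimes\hat v_j\otimes a_j .
\]
Sum over $j$ and apply~\eqref{eq:cs} to each of the four sums. The total is at most $1.01\,(2.2+3\cdot2.3)\,\eps\le10\eps$.
\end{proof}

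\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c:=10^{-8}/11$, and take $C$ from Lemma~\ref{lem:init}. Then $\lmin\ge1000\eps$. We show by induction on $s$ that, with probability at least $1-s\eta/k$, there are distinct indices $\pi(1),\dots,\pi(s)$ for which the following hold after round $s$.
\begin{enumerate}
\item For each $j\le s$, the pair $(\tilde v_j,\hat\lambda_j)$ satisfies~\eqref{eq:refined} with respect to $(v_{\pi(j)},\lambda_{\pi(j)})$.
\item For each $j\le s$, $\|\hat v_j-v_{\pi(j)}\|\le2.3\eps/\lambda_{\pi(j)}$. Moreover, $\|\sum_{j\le s}(\lambda_{\pi(j)}v_{\pi(j)}^{\otimes3}-\hat\lambda_j\hat v_j^{\otimes3})\|\le10\eps$.
\end{enumerate}
Both assertions are trivial for $s=0$. Condition on any history in which they hold after round $s-1<k$. Let $S$ be the sum of the terms of $T$ whose indices are not among $\pi(1),\dots,\pi(s-1)$. By the second assertion, $\|R-S\|\le11\eps$. The largest weight of $S$ is at least $\lmin$, so $R$ satisfies Condition~\ref{cond} by the choice of $c$.

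By Lemma~\ref{lem:init}, with conditional probability at least $1-\eta/k$, the pair $(u,\mu)$ satisfies the hypothesis of Lemma~\ref{lem:refine} for some term of $S$. Call its index $\pi(s)$. Lemma~\ref{lem:refine}, applied to the original tensor $\hat T$, gives the first assertion for $j=s$. The earlier pairs $(\tilde v_j,\hat\lambda_j)$ are never changed, so it persists for $j<s$. Lemma~\ref{lem:deflate} then gives the second assertion.

The case $s=k$ yields the three error bounds. The running time was established in Section~\ref{sec:complexity}.
\end{proof}

\section{Higher-Order Tensors}\label{app:higher}

For higher orders the main change is in the form $M$.

\begin{thm}\label{thm:higher}
For each $p\ge4$ there are constants $c_p,C_p>0$ and a randomized algorithm with the following property. Let $\hat T=T+E$, where $T=\sum_{i=1}^k\lambda_iv_i^{\otimes p}$ has orthonormal $v_i\in\R^n$ and positive $\lambda_i$, and $E$ is symmetric with $\|E\|\le\eps$. Suppose $3\le\ell\le n$ and
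\[
0<\eps\le c_p\,\lmin\,(\ell/n)^{(p-2)/4}\,n^{-1/(2\ell)} .
\]
Given $\hat T,k,\eps,\ell,\eta$, the algorithm runs in time $(en/\ell)^{C_p\ell}\log(2/\eta)+\poly(n^p,\log(\lmax/\eps))$. With probability at least $1-\eta$, its output satisfies the three error bounds of Theorem~\ref{thm:main}, for order $p$ and with $C_p$ in place of $3$ and $10$. For even $p$, the vectors are recovered up to sign.
\end{thm}
\begin{proof}
Implied constants in this proof depend on $p$. In a list of arguments, $w^j$ stands for $j$ copies of $w$. As before, consider a deflated tensor $R=S+F$, scaled so that the largest weight of $S$ is $1$, and let $v$ be the corresponding component. Put $\kappa:=3\sqrt{n/\ell}$ and $\delta:=\|F\|$. We assume that
\begin{equation}\label{eq:higher}
\delta\,\kappa^{(p-2)/2}\le c'\,n^{-1/(2\ell)}
\end{equation}
for a sufficiently small $c'=c'(p)$.

\emph{The kernel.} Let $r:=\lfloor p/2\rfloor\ge2$, and define
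\[
M(w,z):=\begin{cases}
\Lambda^{-1}R(w^{r-1},z^{r-1},I,I),&p=2r,\\[2pt]
\Lambda^{-2}R\bigl(R(w^r,z^r,I),w^{r-1},z^{r-1},I,I\bigr),&p=2r+1 .
\end{cases}
\]
This is symmetric in $w$ and $z$. Its degree in each is $d:=r-1$ or $d:=2r-1$, respectively. Define $K$ by~\eqref{eq:K} with $(w^\t z)^d$ in place of $w^\t z$. It is a kernel of degree $\tau:=dt$. Let $z=v+h/\sqrt\Gamma$ be a noisy copy of degree $\tau$. Then $K(v,z)=\phi(M(v,z))$, and Lemma~\ref{lem:copy} shows that $\|z\|^j$ has $L^{2t}$ norm at most $\kappa^j$ for $j\le d$.

If $p=2r$, then $\Lambda M(v,z)-vv^\t=F(v^{r-1},z^{r-1},I,I)$. Its $L^{2t}$ norm is $O(\delta\kappa^{(p-2)/2})$.

If $p=2r+1$, put $y:=F(v^r,z^r,I)$. Then
\[
\Lambda^2M(v,z)-vv^\t=(v^\t y)\,vv^\t+F(v^r,z^{r-1},I,I)+F(y,v^{r-1},z^{r-1},I,I).
\]
The last two terms have $L^{2t}$ norms $O(\delta\kappa^{r-1})$ and $O(\delta^2\kappa^{p-2})$. For the first, expand $v^\t y=F(v^{r+1},z^r)$ in powers of $h$. Since $1$ and $\|h\|/\sqrt\Gamma$ are at most $\|z\|$, the terms of degree below $r$ are $O(\delta\|z\|^{r-1})$. The remaining term is $f(h)\,\Gamma^{-r/2}$, where $f(h):=F(v^{r+1},h^r)$ has mean zero by phase invariance.

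We use the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier}: a polynomial $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_{L^q}=O(\sqrt q\,\|\nabla f\|_{L^q})$ for $q\ge2$, with a universal constant. The real and imaginary parts of our $f$ have gradients of length $O(\delta\|h\|^{r-1})$. Also $\E\|h\|^{2j}\le(n+j)^j$ and $t\le2n$. Hence $\|f(h)\|_{L^{2t}}=O(\delta\sqrt t\,n^{(r-1)/2})$. Since $rt\le\tau$,
\[
\E\,\Gamma^{-rt}=(\tau-rt)!/\tau!\le1/(rt)!\le(e/t)^{rt}.
\]
By independence, $\|f(h)\Gamma^{-r/2}\|_{L^{2t}}=O(\delta\kappa^{r-1})$.

In both cases,~\eqref{eq:higher} gives $\|M(v,z)-vv^\t\|_{L^{2t}}\le\theta$ whenever $1\le\Lambda\le1+\theta/4$. The last step in the proof of Theorem~\ref{thm:isolate} now shows that $K$ isolates $v$.

\emph{Initialization.} Since $1-\delta\le\|R\|_F\le2n^{(p-1)/2}$, a suitable $\Lambda$ is drawn with probability $n^{-O(1)}$. Lemma~\ref{lem:round} applies with $nD=(en/\ell)^{O(\ell)}$. In line 6, use the matrix $R(x^{p-2},I,I)$ and its $\min\{n,4\cdot25^{p-2}\}$ largest eigenvalues. When $v^\t x\ge1/5$, the matrix $S(x^{p-2},I,I)$ has Frobenius norm at most $1$, and has an eigenvalue of at least $5^{2-p}$ at $v$. At most $4\cdot25^{p-2}$ of its eigenvalues exceed $5^{2-p}/2$.

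Fix a small $\beta=\beta(p)$, and take $c'$ small in terms of $\beta$. As in Lemma~\ref{lem:init}, a trial gives a candidate within $\beta$ of $v$ with probability $(en/\ell)^{-O(\ell)}$. Select the candidate $u$ maximizing $\mu:=R(u^p)$. If some trial succeeds, then $\sum_j\lambda_j(v_j^\t u)^p\ge1-O(\beta)$. So some term of $S$ has $\lambda_i(v_i^\t u)^{p-2}\ge1-O(\beta)$. After changing the sign of $v_i$ if necessary (for even $p$), each of $\lambda_i$, $v_i^\t u$ and $\mu$ is within $O(\beta)$ of $1$.

\emph{Refinement.} Apply lines 9--10 to the third-order tensor $\hat T(u^{p-3},I,I,I)$. It has weights $\lambda_j(v_j^\t u)^{p-3}$ and a perturbation of norm at most $\eps$. For small $\beta$, Lemma~\ref{lem:refine} gives $\|\tilde v-v_i\|=O(\eps/\lambda_i)$, and it estimates $\lambda_i(v_i^\t u)^{p-3}$ within $2.2\eps$. Dividing this estimate by $(\tilde v^\t u)^{p-3}$ gives $\hat\lambda$ with $|\hat\lambda-\lambda_i|=O(\eps)$.

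\emph{Deflation.} Line 11 is unchanged, and line 12 subtracts $p$-th powers. As in Lemma~\ref{lem:deflate}, $\|\hat v_j-v_j\|=O(\eps/\lambda_j)$ and $\|\hat V\|\le2$. The telescoping identity now has $p+1$ terms. Each sum over $j$ is $O(\eps)$ by~\eqref{eq:cs}, after $p-3$ factors of modulus at most one are absorbed into $a_j$. So the next deflated tensor has error $O(\eps)$, with a constant that does not depend on the round. This restores~\eqref{eq:higher} if $c_p$ is small enough, and the induction of Appendix~\ref{app:main} applies.
\end{proof}

\end{document}
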